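# From quadratically many to slowly diverging numbers of trials: the spectral edge of the coupling between continuous signals and point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The coupling between $p$ continuous signals and $n$ point processes can be tested by comparing the largest squared singular value of a coupling matrix with the upper end of the Marchenko–Pastur (MP) law. Safavi, Logothetis and Besserve justified this test for Poisson processes with equal rates and a number of trials $K$ of order $n^2$. Later matrix concentration inequalities lower the requirement to $K\gg\log^2 n$. We treat every diverging $K$, however slow, for arbitrary bounded orthonormal signals and unequal rates. First, after an explicit rescaling by the quadratic variation of the coupling matrix, the largest squared singular value always converges to the MP edge. Low rank coupling above the Gaussian detection threshold is still detected. Second, we determine the leading order of the largest squared singular value without rescaling. This gives a necessary and sufficient condition for its convergence to the edge, and the optimal constant in a sufficient condition of the form $K\ge C\log n$.

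## 1 Introduction

Electrode arrays record the spikes of many neurons together with many channels of field potential. Safavi et al. (2020) summarize the dependence between the two by the singular values of a coupling matrix. They declare a singular value significant when it lies beyond the MP bulk. This approach was later developed into Generalized Phase Locking Analysis (Safavi et al., 2023).

The test is meaningful only if uncoupled data produce no eigenvalue at a fixed distance above the bulk. Theorem 4 of Safavi et al. (2020) guarantees this when all units have the same rate and the number of trials grows at least quadratically with the number of units. Experiments are far from that regime: the simulations in the same paper use 10 trials for up to 90 units. Two questions follow: (1) can the MP threshold be justified with no growth rate imposed on the number of trials; (2) where is the largest eigenvalue of the original matrix when trials are few?

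We answer both by means of the matrix-valued quadratic variation of the coupling matrix. Theorem 1 shows that rescaling by it makes the threshold valid whenever $K\to\infty$. Theorem 2 shows that the rescaling does not erase true coupling. Theorem 3 expresses the largest eigenvalue of the original matrix through the spectrum of the quadratic variation, again for every $K\to\infty$. The main text gives sketches, and the appendices give complete proofs.

## 2 Background

### 2.1 Coupling matrices

We write $A^*$ for the conjugate transpose, $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The null hypothesis is the following.

**Assumption 1.** The duration $T$ is fixed and $\alpha_n=p/n\to\alpha\in(0,\infty)$.

1. The signal $x:[0,T]\to\mathbb C^p$ is deterministic and measurable, and may depend on $n$. For a constant $\beta$,
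$$\frac1T\int_0^T xx^*\,dt=I_p,\qquad \int_0^T x\,dt=0,\qquad \|x(t)\|^2\le\beta p .$$
2. The $n$ units are independent homogeneous Poisson processes, with rates $\lambda_k$ in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.
3. The number of independent trials $K=K(n)$ tends to infinity.

Conditions 1 and 2 follow from Assumption 2 of Safavi et al. (2020), in its real or its complex version.

Let $N_k$ count the events of unit $k$ pooled over trials. Put $m_k=K\lambda_kT$ and $m=\min_k m_k$. The normalized coupling matrix $Y\in\mathbb C^{p\times n}$ has columns
$$\frac1{\sqrt{nm_k}}\int_0^T x(t)\,dN_k(t).$$
Then $S_n=YY^*$ is the matrix studied by Safavi et al. Its eigenvalues are $\ell_1\ge\ell_2\ge\cdots$, and at most $r=p\wedge n$ of them are nonzero.

### 2.2 Quadratic variation

The martingale underlying $Y$ has one quadratic variation on the side of the signals and one on the side of the units:
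$$D_1=\sum_{k=1}^n\frac1{nm_k}\int_0^T xx^*\,dN_k,\qquad D_2=\operatorname{diag}\Big(\frac1{nm_k}\int_0^T\|x\|^2\,dN_k\Big)_{k\le n}.$$
The matrix $D=D_1\oplus D_2$ has size $d=p+n$ and mean $\bar D=I_p\oplus\alpha_nI_n$. We denote the eigenvalues of $\Delta=D-\bar D$ by $\delta_1\ge\dots\ge\delta_d$.

### 2.3 Random matrix theory

The continuous part of the MP law is supported on $[a,b]$, with $a=(1-\sqrt\alpha)^2$ and $b=(1+\sqrt\alpha)^2$. The function
$$\Phi(y)=\frac{(1+y)(\alpha+y)}{y}$$
increases on $(-\infty,-\sqrt\alpha]$ and on $[\sqrt\alpha,\infty)$, with $\Phi(-\sqrt\alpha)=a$ and $\Phi(\sqrt\alpha)=b$. It gives the position of outliers in low rank perturbations of Gaussian matrices (Loubaton and Vallet, 2011).

Safavi et al. derive the convergence of the extreme eigenvalues from Chafaï and Tikhomirov (2018). They assume that $K^{-1}\int\|x\|^4dt$ is bounded, which forces $K\gtrsim n^2$. Later general results do better, because each event contributes to $Y$ a summand of norm $O(K^{-1/2})$. The universality theorem of Brailovskaya and van Handel (2024) gives both edges for $K\gg\log^4n$. Corollary 1.4 of Tropp (2026) gives the upper edge for $K\gg\log^2n$. For the related model of sparse embeddings with random signs, Heidary (2026) obtains bounds of the optimal order at logarithmic sparsity.

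More is known for sparse matrices with independent entries, where $D$ is essentially the diagonal matrix of vertex degrees.

- Above logarithmic degree there are no outliers (Benaych-Georges et al., 2020; Dumitriu and Zhu, 2022).
- At logarithmic degree, atypical degrees create outliers (Alt et al., 2021; Tikhomirov and Youssef, 2021; Dumitriu et al., 2025).
- Below it, the largest degrees dominate (Krivelevich and Sudakov, 2003; Benaych-Georges et al., 2019). Removing or downweighting them restores the order of the norm (Feige and Ofek, 2005; Le et al., 2017).

These results are the model for ours. For general signals, however, there is no underlying graph. The entries of a column of $Y$ are dense, dependent and not symmetrically distributed, and $D_1$ has no fixed eigenbasis.

## 3 Assessment with a rescaled coupling matrix

### 3.1 Mathematical formulation

We shrink the directions in which the quadratic variation exceeds its mean. Let $G_1$ and $G_2$ be obtained from $D_1$ and $D_2/\alpha_n$ by raising every eigenvalue below 1 to 1. Define
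$$\widetilde Y=G_1^{-1/2}\,Y\,G_2^{-1/2},$$
and let $\tilde\ell_1\ge\tilde\ell_2\ge\cdots$ be the eigenvalues of $\widetilde S_n=\widetilde Y\widetilde Y^*$.

**Theorem 1.** Under Assumption 1, the empirical spectral distributions of $S_n$ and $\widetilde S_n$ converge weakly in probability to the MP law, and
$$\tilde\ell_1\longrightarrow(1+\sqrt\alpha)^2\quad\text{in probability.}$$

*Sketch of the proof.* We bound long products of the contributions of single events, in which no event immediately follows itself. This yields a matrix inequality between $Y$ and $D$. The rescaling turns that inequality into a norm bound. ∎

**Remark 1.** The condition $K\to\infty$ cannot be dropped. If $K$ is bounded, a positive fraction of the columns vanish. For $\alpha\ge1$, both matrices then have too many zero eigenvalues to follow the MP law.

### 3.2 Application to significance assessment

By Theorem 1, for any fixed $\eta>0$ the rule "reject when $\tilde\ell_1>b+\eta$" has a vanishing false positive rate. The next result describes its power.

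**Theorem 2.** Keep Assumption 1 and the definitions above, including $\bar D=I_p\oplus\alpha_nI_n$, but let unit $k$ have the deterministic intensity $\lambda_k(1+\psi_k(t))$, with $\sup_{k,t}|\psi_k(t)|\to0$. Suppose that $P=\mathbb EY$ has bounded rank and bounded norm. If the $j$-th largest eigenvalue of $PP^*$ converges to $\vartheta>\sqrt\alpha$, then for every $\eta>0$
$$\mathbb P\big(\tilde\ell_j\ge\Phi(\vartheta)-\eta\big)\longrightarrow1 .$$

*Sketch of the proof.* Multiple Poisson integrals applied to the singular vectors of $P$ give test vectors. The rescaling acts almost trivially on them. ∎

Since $\Phi(\vartheta)>b$, such coupling is detected. The value $\sqrt\alpha$ is the same as for Gaussian noise. For example, take the Fourier signals $x_l(t)=e^{2\pi ilt/T}$, equal rates and $\psi_k(t)=\varkappa\cos(2\pi t/T-\varphi_k)$. Then $\vartheta=\lim m\varkappa^2/4$.

## 4 Assessment without rescaling

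### 4.1 Mathematical formulation

**Theorem 3.** Under Assumption 1, in probability,
$$\frac1{\ell_1}\max_{j\le r}\big|\ell_j\vee b-\Phi(\delta_j\vee\sqrt\alpha)\big|\to0,\qquad\text{and in particular}\qquad\frac{\ell_1}{\Phi(\delta_1\vee\sqrt\alpha)}\to1. \tag{1}$$
If moreover $\liminf K/\log n>0$, then $\ell_1$ is bounded in probability and, in probability,
$$\max_{j\le r}\big|\ell_{r+1-j}\wedge a-\Phi\big(\delta_{d+1-j}\wedge(-\sqrt\alpha)\big)\big|\to0. \tag{2}$$

*Sketch of the proof.* Decoupling shows that products of a bounded number of distinct events do not connect the directions in which $\Delta$ is large. When $K\gtrsim\log n$, each such direction therefore generates its own three-term recurrence, and Sylvester's law of inertia counts the resulting outliers. When $K\ll\log n$, the first step of the recurrence dominates. ∎

### 4.2 Application to the number of trials

Let $h(u)=(1+u)\log(1+u)-u$ and
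$$\kappa_*(\alpha)=\frac{1\wedge\alpha}{h\big(\sqrt\alpha/(1\vee\alpha)\big)}.$$

**Corollary 1.** Under Assumption 1, $\ell_1\to b$ in probability if and only if $(\delta_1-\sqrt\alpha)_+\to0$ in probability. If
$$\liminf\frac{m}{\log n}\ge\beta\,\kappa_*(\alpha), \tag{3}$$
then $\ell_1\to b$ and $\ell_r\to a$ in probability.

To show that (3) is optimal for every $\alpha$, we also use *step signals*. Divide $[0,T]$ into $p+1$ equal bins, and let $x_l=e^{2\pi ils/(p+1)}$ on bin $s$, for $l=1,\dots,p$.

**Corollary 2.** Under Assumption 1, suppose that the rates are equal and that $\|x(t)\|^2=p$ for all $t$.

1. If $m/\log n\to0$, then
$$\ell_1\cdot\frac{m\log(m^{-1}\log n)}{\log n}\to\alpha\quad\text{in probability.}$$
2. Suppose that $m/\log n\to\kappa\in(0,\infty)$, and that either $\alpha\ge1$ or $x$ is the step signal. Let $u>0$ solve $h(u)=(1\wedge\alpha)/\kappa$. Then
$$\ell_1\to\Phi\big(\max\{\sqrt\alpha,\,(1\vee\alpha)u\}\big)\quad\text{in probability.}$$
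This limit exceeds $b$ exactly when $\kappa<\kappa_*(\alpha)$.

*Sketch of the proofs.* The matrix Chernoff inequality bounds $\Delta$. The most active unit, or the most active bin, attains the bound. ∎

**Remark 2.** The factor $\beta$ in (3) is also optimal. Compress a signal from Corollary 2 into $[0,T/\beta]$, multiply it by $\sqrt\beta$, and extend it by zero. This reproduces the same model with $m/\beta$ in place of $m$.

## 5 Discussion

#### Insights for data analysis

The relevant quantity is the expected number of events per unit. The original threshold needs this number to be of order $\log n$, with constant $\kappa_*(1)=1/(2\log2-1)\approx2.59$ for square matrices and phase signals. With fewer events, the histogram of eigenvalues still follows the MP law while the largest eigenvalue leaves it. A good fit of the bulk is therefore no evidence that the threshold is valid. The rescaling removes this problem at the cost of one $p\times p$ eigendecomposition.

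#### Limitations and extensions

As in the theorem of Safavi et al., the normalization uses the true rates. Our statements are first order limits and give no p-values. We do not determine the smallest eigenvalue when $K\ll\log n$, and Theorem 2 gives only a lower bound on the outliers.

## Conclusion

After rescaling by the quadratic variation, the MP threshold is valid for any diverging number of trials. Without rescaling, the same matrix determines when the threshold fails and by how much.

## References

- Ahlswede, R., Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48.
- Alt, J., Ducatez, R., Knowles, A. (2021). Extremal eigenvalues of critical Erdős–Rényi graphs. *Ann. Probab.* 49.
- Bai, Z., Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.
- Benaych-Georges, F., Bordenave, C., Knowles, A. (2019). Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs. *Ann. Probab.* 47.
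- Benaych-Georges, F., Bordenave, C., Knowles, A. (2020). Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 56.
- Bordenave, C., Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190.
- Brailovskaya, T., van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.
- Chafaï, D., Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170.
- de la Peña, V., Giné, E. (1999). *Decoupling*. Springer.
- Dumitriu, I., Wang, H.-X., Wang, Z., Zhu, Y. (2025). Singular values of sparse random rectangular matrices: emergence of outliers at criticality. Preprint.
- Dumitriu, I., Zhu, Y. (2022). Extreme singular values of inhomogeneous sparse random rectangular matrices. arXiv:2209.12271.
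- Feige, U., Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures Algorithms* 27.
- Heidary, D. (2026). SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.
- Kabanov, Yu. (1975). On extended stochastic integrals. *Theory Probab. Appl.* 20.
- Krivelevich, M., Sudakov, B. (2003). The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.* 12.
- Last, G., Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Le, C., Levina, E., Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.
- Loubaton, P., Vallet, P. (2011). Almost sure localization of the eigenvalues in a Gaussian information plus noise model. *Electron. J. Probab.* 16.
- Mingo, J., Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.
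- Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49.
- Safavi, S., Logothetis, N., Besserve, M. (2020). From univariate to multivariate coupling between continuous signals and point processes: a mathematical framework. arXiv:2005.04034.
- Safavi, S., et al. (2023). Uncovering the organization of neural circuits with Generalized Phase Locking Analysis. *PLoS Comput. Biol.* 19.
- Tikhomirov, K., Youssef, P. (2021). Outliers in spectrum of sparse Wigner matrices. *Random Structures Algorithms* 58.
- Tropp, J. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

## Appendix A. Proofs of main text theorems

The proofs rely on Appendix B, which uses only the notation of this appendix.

**Notation.** Let $\nu$ be the uniform probability on $[0,T]$. The events $\omega=(t,k)$ form a Poisson process $\Pi$ on $[0,T]\times\{1,\dots,n\}$. Its intensity $\mu$ equals $m_k\nu$ on the $k$-th copy of the interval.

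The two summands of $\mathbb C^d=\mathbb C^p\oplus\mathbb C^n$ are called *blocks*. Put $u_\omega=(x(t)/\sqrt{nm_k},0)$, $e_\omega=(0,e_k)$ and $\xi_\omega=u_\omega e_\omega^*+e_\omega u_\omega^*$. Then
$$H:=\sum_{\omega\in\Pi}\xi_\omega=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad D=\sum_{\omega\in\Pi}\xi_\omega^2 .$$
For unit vectors $y,z$, Assumption 1 gives
$$\|\xi_\omega\|\le\varepsilon:=\sqrt{\beta\alpha_n/m}\to0,\quad\int\xi\,d\mu=0,\quad\int\xi^2d\mu=\bar D,\quad\int|y^*\xi z|^2d\mu\le\frac2n. \tag{4}$$

Define $\Lambda>1$ by $m\Lambda\log\Lambda=\log n$. We write $A\approx B$ if $\|A-B\|\to0$ in probability, and "whp" for "with probability tending to one". The number of negative eigenvalues of a Hermitian matrix is denoted by $n_-$.

Let $w$ be real with $0<|w|<\alpha^{-1/2}$, and let $\theta=\sqrt w$, which may be imaginary. Let $U$ act as $\theta/|\theta|$ on the smaller block (the first if $p=n$) and as the identity on the other. Then
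$$Z_0=U(I+w\bar D-\theta H)U$$
is Hermitian. On the larger block it equals the scalar $1+w(1\wedge\alpha_n)$, which is positive and bounded away from zero. Taking the Schur complement gives, for small real $s$,
$$n_-(Z_0+sI)=\#\{j\le r:\ \ell_j>\Phi(1/w)+O(s)+o(1)\}. \tag{5}$$
The error terms are deterministic, and (5) holds for any matrix in place of $Y$.

### Proof of Theorem 1

Let $X$ be the $k$-th column of $\sqrt nY$, so that $\mathbb EXX^*=I_p$. For deterministic $B$, formula (9) writes $X^*BX-\operatorname{tr}B$ as a double plus a single Poisson integral. Hence
$$\mathbb E|X^*BX-\operatorname{tr}B|^2\le2\|B\|_F^2+\frac1{m_k}\int|x^*Bx|^2d\nu\le\Big(2p+\frac{\beta p^2}m\Big)\|B\|^2 .$$
This is $o(n^2)$, so the theorem of Bai and Zhou (Section B.1) gives the MP law for $S_n$. In particular $\ell_1\ge b-o(1)$ and $\ell_r\le a+o(1)$ whp.

Put $G=G_1\oplus G_2=I+\bar D^{-1}\Delta_+$. We have $\mathbb E\|\Delta\|_F^2=\int\operatorname{tr}\xi^4d\mu\le2p\varepsilon^2$ and $\mathbb E\|Y\|_F^2=p$. The trace norm of $\widetilde Y-Y$ is at most $2\|I-G^{-1/2}\|_F\|Y\|_F$, which is therefore $o(n)$ in probability. By Mirsky's inequality for singular values, $\widetilde S_n$ also follows the MP law. Thus $\tilde\ell_1\ge b-o(1)$ whp.

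Fix $0<w<\alpha^{-1/2}$. Proposition 1 and (14), with $A=I$, give whp
$$\theta H\preceq(1+2\theta\varepsilon)(I+wD)\preceq(1+2\theta\varepsilon)(I+w\bar D)G .$$
The second step uses $I\preceq G$ and $D\preceq\bar DG$. Conjugating by $((I+w\bar D)G)^{-1/2}$ yields
$$w\|\widetilde Y\|^2\le(1+o(1))(1+w)(1+\alpha w),$$
that is, $\tilde\ell_1\le\Phi(1/w)+o(1)$. Let $w\uparrow\alpha^{-1/2}$. ∎

### Proof of Theorem 2

The intensity is now $\mu'=(1+\psi)\mu$, and $I_i$ denotes the multiple integrals of the corresponding compensated process. We have $H=H^\circ+\widehat P$, where $H^\circ=I_1(\xi)$ and $\widehat P=\mathbb EH$. Also $\Delta\approx I_1(\xi^2)$.

Let $Q$ be the $d\times2j$ isometry formed by the first $j$ left and right singular vectors of $P$, each placed in its block. Put
$$V_0=Q,\qquad V_i=I_i(\xi_{\omega_1}\cdots\xi_{\omega_i}Q).$$
By (4) and (8), $\mathbb E\|V_i\|_F^2=O(1)$. For $i\ge1$ and a deterministic unit vector $y$, they also give $\mathbb E\|y^*V_i\|^2=O(1/n)$. Hence $Q^*V_i\approx0$ and $\widehat PV_i\approx0$ for $i\ge1$.

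Expand $I_1(\phi)V_i$ by (9), for $\phi=\xi$ and for $\phi=\xi^2$.

- The first term is $V_{i+1}$ if $\phi=\xi$. It is $O(\varepsilon)$ in $L^2$ if $\phi=\xi^2$.
- The terms of the first sum are $O(\varepsilon)$ in $L^2$.
- In the second sum, the term $s=1$ is $(\int\phi\xi\,d\mu')V_{i-1}$. The integral is $\bar D+o(1)$ if $\phi=\xi$, and $O(\varepsilon)$ if $\phi=\xi^2$.
- For $s\ge2$, the kernel is $(\int\phi R\xi\,d\mu')\,\xi_{\omega_{s+1}}\cdots\xi_{\omega_i}Q$, where $R=\xi_{\omega_1}\cdots\xi_{\omega_{s-1}}$ has rank at most 2. Uniformly in unit vectors, $\int|y^*\phi z|^2d\mu'=o(1)$. The singular value decomposition of $R$, Cauchy–Schwarz and (4) then give $\|\int\phi R\xi\,d\mu'\|=o(n^{-1/2})\|R\|_F$. The integral of $\|R\|_F^2$ is $O(n)$, so these terms vanish in $L^2$.

Thus $H^\circ V_i\approx V_{i+1}+\bar DV_{i-1}$ and $\Delta V_i\approx0$ for all $i\ge0$, with $V_{-1}=0$.

Take $1/\vartheta<w<\alpha^{-1/2}$, and let $F$ be given by Lemma 3 for $(H^\circ,\bar D)$. Since $\|(G-I)F\|\le C\|\Delta F\|\to0$, whp
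$$F^*\big[(I+w\bar D)G-\theta H\big]F=I-\theta Q^*\widehat PQ+O(\eta).$$
For small $\eta$, the right side has $j$ negative eigenvalues. The bracket is congruent to the matrix $Z_0$ built from $\widetilde Y$. So (5) gives $\tilde\ell_j\ge\Phi(1/w)-o(1)$ whp. Let $1/w\uparrow\vartheta$. ∎

### Proof of Theorem 3

By passing to subsequences, we may assume that $\Lambda$ is bounded or that $\Lambda\to\infty$. The first case is equivalent to $\liminf K/\log n>0$.

**Case 1: $\Lambda$ is bounded.** By (12), $\|D\|\le C$ whp. Fix $w$ as in (5) and a small $\eta>0$. The estimates below hold whp, with constants independent of $\eta$.

*Step 1: a matrix of known inertia.* Let $M(\theta)$ be the matrix of Proposition 1 for $A=I$, and put $Z=UM(\theta)U$ and $J=U^2$. Since $\xi^3=\|\xi\|^2\xi$,
$$\theta\xi(I+\theta\xi)^{-1}=\frac{\theta\xi-w\xi^2}{1-w\|\xi\|^2}.$$
So $s\mapsto UM(s\theta)U$, for $s\in[0,1]$, is a path of Hermitian matrices from $J$ to $Z$. They are invertible by Proposition 1, and hence $n_-(Z)=n_-(J)$. By (13) and (16),
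$$M(\theta)\approx I-\theta H+wD,\qquad Z_0\approx Z-wJ\Delta .$$

*Step 2: a change of basis.* Choose an orthonormal eigenbasis of $\Delta$ with each vector in one block. Let the columns of $Q$ be the vectors with $|\delta_i|>\eta$, and let those of $Q_\perp$ be the others. Write $B_Q=Q^*BQ$.

We have $Q=\Delta Q\Delta_Q^{-1}$. Proposition 2 therefore shows that $V_j=W_jQ$ satisfies $\Delta V_j\approx0$ for $j\ge1$, and the hypotheses of Lemma 3 for $(H,D)$. Take $F$ from that lemma and put $F'=U^{-1}FU_Q$. Then
$$Q^*F'\approx I,\qquad\Delta F'\approx Q\Delta_Q,\qquad ZF'=QJ_Q+O(\eta).$$
The square matrix $X=[F',Q_\perp]$ is block triangular in the basis $[Q,Q_\perp]$, with diagonal close to the identity. So $X$ and $X^{-1}$ have bounded norm. With $Z_\perp=Q_\perp^*ZQ_\perp$,
$$X^*ZX=J_Q\oplus Z_\perp+O(\eta),\qquad X^*Z_0X=J_Q(I-w\Delta_Q)\oplus Z_\perp+O(\eta). \tag{6}$$

*Step 3: counting.* The first identity in (6) gives
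$$n_-(Z_\perp+C\eta I)\le n_-(J)-n_-(J_Q)\le n_-(Z_\perp-C\eta I).$$
Combining this with the second identity, we get
$$n_-(Z_0+C'\eta I)\le n_-(J)-n_-(J_Q)+n_-\big(J_Q(I-w\Delta_Q)\big)\le n_-(Z_0-C'\eta I). \tag{7}$$
Put $y=1/w$. If $y>\sqrt\alpha$, then $J=I$ and the middle term is $\#\{i:\delta_i>y\}$. If $y<-\sqrt\alpha$, the eigenvalues of $\Delta$ on the larger block are at least $-(1\wedge\alpha_n)>y$. The middle term is then $r-\#\{i:\delta_i\le y\}$.

By (5) and (7), for any $\eta'>0$ the following holds whp for all $j\le r$.

- For $y>\sqrt\alpha$: if $\delta_j>y$ then $\ell_j>\Phi(y)-\eta'$, and otherwise $\ell_j\le\Phi(y)+\eta'$.
- For $y<-\sqrt\alpha$: if $\delta_{d+1-j}>y$ then $\ell_{r+1-j}>\Phi(y)-\eta'$, and otherwise $\ell_{r+1-j}\le\Phi(y)+\eta'$.

Since $\|\Delta\|\le C$ whp, we can apply this on a fine finite grid of values of $y$. Together with $\ell_1\ge b-o(1)$, this proves (1), (2) and the boundedness of $\ell_1$.

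**Case 2: $\Lambda\to\infty$.** Let $E$ be the spectral projection of $\Delta$ on $(\eta\Lambda,\infty)$, and let $E'=I-E$. Both are block diagonal. Proposition 2 with $j=1,2$ gives, in probability,
$$\|EHE\|=o(\sqrt\Lambda),\qquad\|E(H^2-D)E\|=o(\Lambda).$$
For large $n$ we have $E'DE'\preceq2\eta\Lambda I$. The spectrum of $E'HE'$ is symmetric, so (14) with $\theta=(\eta\Lambda)^{-1/2}$ gives $\|E'HE'\|\le5\sqrt{\eta\Lambda}$ whp.

Hence $H$ is within $6\sqrt{\eta\Lambda}$ of $R+R^*$, where $R=E'HE$. The positive eigenvalues of $R+R^*$ are the nonzero singular values of $R$, and $R^*R=EDE+o(\Lambda)$. Weyl's inequality gives, whp and uniformly in $j\le r$,
$$\sqrt{\ell_j}=\sqrt{(\delta_j)_+}+O(\sqrt{\eta\Lambda}).$$
We have $\delta_1=O(\Lambda)$ by (12), and $\Phi(\delta\vee\sqrt\alpha)=\delta_++O(1)$. Since $\eta$ is arbitrary, the maximum in (1) is $o(\Lambda)$.

It remains to show that $\delta_1\ge c\Lambda$ whp. The set $\{t:\|x(t)\|^2\ge p/2\}$ has $\nu$-measure at least $1/(2\beta)$. The counts of the units in this set are independent Poisson variables with means of order $m$. By the Poisson estimate in Section B.1, for a small constant $c'$ one of them whp exceeds $c'\Lambda$ times its mean. The corresponding entry of $D_2$ is at least $c'\alpha_n\Lambda/(4\beta)$. ∎

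### Proof of Corollaries 1 and 2

The equivalence in Corollary 1 follows from (1). Under (3), the bound (11) tends to zero for every $y>\sqrt\alpha$. Then (1), (2) and the MP law give both limits.

In Corollary 2 we may take $\beta=1$. By (11), whp $\delta_1\le(\alpha+o(1))\Lambda$ in part 1, and $\delta_1\le(1\vee\alpha)u+o(1)$ in part 2. Here $D_2=\alpha_n\operatorname{diag}(N_k(T)/m)$. The Poisson estimate therefore gives matching lower bounds in part 1, and in part 2 when $\alpha\ge1$.

For the step signal, let $n_s$ be the total count in bin $s$. These counts are independent Poisson variables with mean $m'=nm/(p+1)$. The matrix $D_1$ is the compression to a hyperplane of a matrix with eigenvalues $n_s/m'$. By interlacing, its largest eigenvalue is at least the second largest of these. The Poisson estimate gives the matching bound for $\alpha<1$.

Now apply (1). In part 1, use $\Lambda\sim m^{-1}\log n/\log(m^{-1}\log n)$. ∎

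## Appendix B. Additional background and useful results

### B.1 Standard tools

**MP law** (Bai and Zhou, 2008, Theorem 1.1). Let $X_1,\dots,X_n\in\mathbb C^p$ be independent, with $\mathbb EX_kX_k^*=I$ and $p/n\to\alpha$. Suppose that $\max_k\mathbb E|X_k^*BX_k-\operatorname{tr}B|^2=o(n^2)$ for all deterministic $B$ of bounded norm. Then the spectral distribution of $n^{-1}\sum X_kX_k^*$ converges almost surely to the MP law.

**Grothendieck's inequality** (see Pisier, 2012). Let $c$ be an integrable kernel, and let $y,z$ be measurable maps into the unit ball of a finite-dimensional complex space. Then
$$\Big|\iint c(s,t)\,y(s)^\top z(t)\Big|\le2\sup_{|f|,|g|\le1}\Big|\iint c(s,t)f(s)g(t)\Big| .$$

**Poisson integrals** (Last and Penrose, 2017, Chapters 4 and 12; Kabanov, 1975). Write $\sum^{\ne}$ for a sum over tuples of distinct events. Mecke's formula states that $\mathbb E\sum^{\ne}f(\omega_1,\dots,\omega_i)=\int f\,d\mu^i$. Compensated multiple integrals $I_i$ of different orders are orthogonal. For bounded kernels,
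$$\mathbb E|I_i(f)|^2\le i!\int|f|^2d\mu^i, \tag{8}$$
$$I_1(\phi)I_i(f)=I_{i+1}(\phi\otimes f)+\sum_{s=1}^iI_i\big(\phi(\omega_s)f\big)+\sum_{s=1}^iI_{i-1}\Big(\int\phi(\omega_s)f\,d\mu(\omega_s)\Big). \tag{9}$$

**Poisson estimate.** Consider a Poisson variable with mean $m'\to\infty$, where $m'=O(\log n)$. Let $u>0$ satisfy $m'h(u)\le(1-\eta)\log n$. By Stirling's formula, the variable exceeds $(1+u)m'$ with probability at least $n^{-1+\eta-o(1)}$. Among order $n$ independent such variables, whp at least two do so.

**Matrix Chernoff bound** (Ahlswede and Winter, 2002). For $N$ independent copies of a random Hermitian $d\times d$ matrix $X$, we have $\mathbb E\operatorname{tr}e^{X_1+\dots+X_N}\le d\,\|\mathbb Ee^X\|^N$. Let $0\preceq\Psi_\omega\preceq\varepsilon^2I$, so that $e^{s\Psi/\varepsilon^2}\preceq I+(e^s-1)\Psi/\varepsilon^2$. Averaging over the number of events gives, for $s>0$,
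$$\mathbb E\operatorname{tr}\exp\Big(\frac s{\varepsilon^2}\sum_\Pi\Psi_\omega\Big)\le d\exp\Big(\frac{e^s-1}{\varepsilon^2}\Big\|\int\Psi\,d\mu\Big\|\Big).$$
For $s<0$ the same bound holds with the smallest eigenvalue in place of the norm. In particular, for $s>0$,
$$\mathbb E\Big\|\sum_\Pi\Psi_\omega\Big\|\le\frac1s\Big(e^s\Big\|\int\Psi\,d\mu\Big\|+\varepsilon^2\log d\Big), \tag{10}$$
and the norm exceeds the right side by $y$ with probability at most $e^{-sy/\varepsilon^2}$.

Apply the exponential bound to each block of $D$ and optimize in $s$. Since $h(-u)\ge h(u)$ on $[0,1]$ and $c\mapsto c\,h(y/c)$ decreases,
$$\mathbb E\,\#\{i:|\delta_i|\ge y\}\le2d\exp\Big(-\frac m{\beta(1\wedge\alpha_n)}\,h\Big(\frac y{1\vee\alpha_n}\Big)\Big). \tag{11}$$
Taking $s=1+\log\Lambda$ in (10) and in its tail bound gives
$$\mathbb E\|D\|^2\le C\Lambda^2,\qquad\|D\|\le C\Lambda\ \text{ whp.} \tag{12}$$

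### B.2 Integrals indexed by graphs

The next lemma replaces independence of the entries. It is in the spirit of Mingo and Speicher (2012).

Let $z$ be a vector-valued function on a probability space, with $\int zz^*\preceq I$ and $\|z\|^2\le Ln$, where $L\ge1$. Give each vertex $i$ of a multigraph $\Gamma$ its own integration variable $s_i$. Let $\mathcal J(\Gamma)$ be the supremum of
$$\Big|\int\prod_if_i(s_i)\prod_{\text{edges }\{i,i'\}}\frac{z^\#(s_i)^\top B\,z^\#(s_{i'})}n\Big| .$$
The supremum is over functions $|f_i|\le1$, a contraction $B$ for each edge, and a choice $z^\#\in\{z,\bar z\}$ at each end of each edge.

**Lemma 1.** Let $\Gamma$ be connected, with $v$ vertices and $e$ edges, of which $l$ are loops. Suppose all degrees are at least 2, counting loops twice. If $v\ge3$ or $l\ge1$, then
$$\mathcal J(\Gamma)\le(2L)^e\,n^{\,l-3v/5}.$$

*Proof.* Each of the following operations bounds $\mathcal J(\Gamma)$ by the stated factor times the value of $\mathcal J$ on the reduced graph.

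1. Deleting an edge gives the factor $2L$. For a loop, absorb it into $f_i$. For any other edge, use Grothendieck's inequality.
2. Removing a vertex of degree 2 that has no loop, and merging its two edges, gives the factor $1/n$. Indeed $\|\int f\,z^\#z^{\#\top}\|\le1$ by Cauchy–Schwarz.
3. Removing a vertex of degree 1 gives the factor $\sqrt{L/n}$, because $\|\int fz^\#\|\le1$.

As long as at least two vertices remain, proceed as follows. If some vertex has degree 2, apply operation 2. Otherwise delete an edge that is neither a loop nor a bridge, and stop if there is none. These steps preserve connectedness and minimum degree at least 2.

The result is a tree with loops attached, on $v'$ vertices. Delete its loops and then apply operation 3 repeatedly. Every operation removes one edge, so
$$\mathcal J(\Gamma)\le(2L)^en^{-\gamma},\qquad\gamma=v-v'+\tfrac12(v'-1).$$
If $v'=1$, then $\gamma=v-1\ge3v/5-l$.

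If $v'\ge2$, all degrees were at least 3 when we stopped. So every vertex with at most two tree neighbors carried a loop, and a tree has at least $v'/2+1$ such vertices. Each use of operation 2 creates at most one loop. Therefore $v-v'+l\ge v'/2+1$, which gives
$$\gamma\ge\frac{2v}3-\frac l3-\frac16\ge\frac{3v}5-l .\qquad∎$$

### B.3 Nonbacktracking products

Let $A=A_1\oplus A_2$ be a deterministic contraction. In this section only, $\xi_\omega$ stands for $A\xi_\omega A^*$. Put
$$H_A=\sum\xi_\omega,\qquad D_A=\sum\xi_\omega^2,\qquad\rho_A=\big(\|A_1\|_F\|A_2\|_F/n\big)^{1/2}.$$
In particular $\rho_I=\alpha_n^{1/4}$. The strategy follows Benaych-Georges et al. (2020), with a matrix-valued Ihara–Bass identity of the kind used by Bordenave and Collins (2019).

**Proposition 1.** There is a random variable $\rho\ge2\varepsilon$, with $\mathbb E(\rho-\rho_A)_+\to0$ uniformly in $A$, such that
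$$M(\theta)=I-\sum_{\omega\in\Pi}\theta\xi_\omega(I+\theta\xi_\omega)^{-1}$$
is invertible for all complex $\theta$ with $|\theta|<1/\rho$.

*Proof.* Fix $\eta\in(0,1)$ and take $n$ so large that $2\varepsilon\le\eta$. Put
$$q=\lceil\eta^{-1}\log n\rceil,\qquad\sigma_i=\|A_i\|_F/\sqrt n+\eta,\qquad\rho_1=\sqrt{\sigma_1\sigma_2}.$$
Let $R_\omega$ be the sum of $\xi_{\omega_1}\cdots\xi_{\omega_q}$ over all sequences of events with $\omega_i\ne\omega_{i+1}$ and $\omega_q=\omega$. Set
$$\Sigma=\Big\|\sum_\omega R_\omega\Big\|_F^2+\sum_\omega\|R_\omega\|_F^2 .$$

*Step 1: reduction to $\Sigma$.* Suppose that $M(\theta)y=0$, with $\|y\|=1$ and $|\theta|\le1/\eta$. Put $y_\omega=(I+\theta\xi_\omega)^{-1}y$. Then
$$y=\theta\sum_\omega\xi_\omega y_\omega,\qquad y_\omega=y-\theta\xi_\omega y_\omega=\theta\sum_{\omega'\ne\omega}\xi_{\omega'}y_{\omega'} .$$
Iterating gives $y=\theta^q\sum_\omega R_\omega(y-\theta\xi_\omega y_\omega)$. Also $\sum\|\xi_\omega y_\omega\|^2\le4\operatorname{tr}D_A$. By Cauchy–Schwarz, $|\theta|\ge1/\rho$ for
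$$\rho:=\eta\vee\Big[\Sigma^{1/2}\big(1+2\eta^{-1}\sqrt{\operatorname{tr}D_A}\big)\Big]^{1/q}.$$

We show below that $\mathbb E\Sigma\le n^3\rho_1^{2q}$ for large $n$. Since $\mathbb E\operatorname{tr}D_A\le2p$, this implies $\mathbb E\rho^q\le n^3\rho_1^q\le\rho_2^q$, where $\rho_2=e^{3\eta}\rho_1$. The inequality $(s-1)_+\le s^q/q$ for $s\ge0$ then gives $\mathbb E(\rho-\rho_2)_+\le\rho_2/q$. As $\rho_2\le\rho_A+O(\sqrt\eta)$, the proposition follows by letting $\eta\to0$ slowly enough.

*Step 2: expansion.* Both terms of $\Sigma$ are sums of traces $\operatorname{tr}(\xi_{\omega_1}\cdots\xi_{\omega_{2q}})$. Call the cyclic pairs of positions $(i,i+1)$ *links*. The two events of a link differ, except possibly at $(q,q+1)$ and $(2q,1)$.

Partition the positions into classes of equal events. By Mecke's formula, a partition with $v$ classes contributes the integral of the trace against $\mu^v$. This integral vanishes if some class is a singleton, because $\int\xi\,d\mu=0$. So we may assume $\tau:=q-v\ge0$.

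Put $z_1(t)=A_1x(t)$ and $z_2(k)=\sqrt nA_2e_k$, each in its block. Then
$$\xi_{(t,k)}=\frac{z_1z_2^*+z_2z_1^*}{n\sqrt{m_k}}.$$
Both $z_1$ and $z_2$ satisfy the conditions of Section B.2 for the uniform measures, with a constant $L$.

The trace is a sum of two terms. In each of them, the links alternately contribute an inner product of two values of $z_1$ and an inner product of two values of $z_2$. Fix one term. The two kinds of links define multigraphs $\Gamma_1$ and $\Gamma_2$ on the classes, each with $q$ edges. A class of size $c$ has degree $c$ in both, and there are at most two loops in total.

The contribution equals $n^vm^{-\tau}$ times the product of two integrals of the form in Section B.2, one for each graph. The rates enter only through the vertex weights $(m/m_k)^{c/2-1}\le1$ on $\Gamma_2$.

*Step 3: the size of one contribution.* Call a component *regular* if it has two vertices and no loop. A regular component of $\Gamma_i$ with $e$ edges contributes at most
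$$L^{e-2}n^{-2}\iint|z_i(s)^*z_i(s')|^2\le L^{e-2}\sigma_i^2/n .$$
Lemma 1 applies to all other components. Let $g$ be their total number of vertices, over both graphs.

Every component has at least as many edges as vertices, and the total excess over both graphs is $2\tau$. So the irregular components contain at most $g+2\tau$ edges. Multiplying the bounds, the contribution is at most
$$n^2\,n^{-g/10}\,C^{g+\tau}\,m^{-\tau}\rho_1^{2q},$$
where $C$ depends on $\eta$ but not on $A$ or $n$.

*Step 4: the number of partitions.* Label the classes in order of first appearance. Record the following data:

- the irregular vertices of both graphs;
- the label at position $2q$;
- for each link lying in an irregular component, in order, the label that it leads to.

For given $g$ and $\tau$ there are at most $(2q)^g\,q\,(g+1)^{g+2\tau}$ records.

The record determines the partition. To see this, read the positions in order, treating the link $(2q,1)$ as already read. Suppose the next link belongs to $\Gamma_i$ and leaves a regular vertex. If a link of $\Gamma_i$ at this vertex has been read, its unique neighbor is known. Otherwise no link of $\Gamma_i$ at that neighbor has been read either. Every class met so far, other than the current one, has a link already read in each graph. So the neighbor is a new class and receives the next label.

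*Step 5: summation.* We obtain
$$\mathbb E\Sigma\le4qn^2\rho_1^{2q}\sum_{g\le2q}\ \sum_{\tau\le q}\big(2Cq(g+1)n^{-1/10}\big)^g\Big(\frac{C(g+1)^2}m\Big)^\tau .$$
The last factor is at most $\exp(2q(g+1)\sqrt{C/m})$. This is $n^{o(1)(g+1)}$, because $q=O(\log n)$ and $m\to\infty$. The double sum is therefore $n^{o(1)}$, as required. ∎

Expanding each summand of $M(\theta)$ gives
$$M(\theta)=I-\theta H_A+\theta^2D_A-\theta^3\sum_\omega\xi_\omega^3(I+\theta\xi_\omega)^{-1}. \tag{13}$$
For $0\le\theta<1/\rho$, the matrix $M(\theta)$ is Hermitian and invertible, and $M(0)=I$. It is thus positive definite, so
$$\theta H_A\preceq I+\theta^2(1+2\theta\varepsilon)D_A\preceq I+2\theta^2D_A. \tag{14}$$
The spectrum of $H_A$ is symmetric. Letting $1/\theta\downarrow\rho+\|D_A\|^{1/2}$ gives
$$\|H_A\|\le\rho+3\|D_A\|^{1/2}. \tag{15}$$
In particular $\mathbb E\|H\|\le C\sqrt\Lambda$.

### B.4 Products of distinct events

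By Cauchy–Schwarz, for arbitrary matrices $B_\omega$,
$$\Big\|\sum_\omega\xi_\omega B_\omega\xi_\omega\Big\|\le\|D\|\max_\omega\|B_\omega\| . \tag{16}$$

**Lemma 2.** Uniformly over deterministic contractions $B,B'$ of rank at most $ne^{-\sqrt m\Lambda}$, we have $\mathbb E\|BHB'\|=o(\sqrt\Lambda)$.

*Proof.* Let $A$ be the smallest block diagonal orthogonal projection whose range contains the ranges of $B^*$ and $B'$. Then $\|BHB'\|\le\|H_A\|$. Both $\rho_A^2$ and $\|\mathbb ED_A\|$ are at most $\operatorname{rank}(A)/n\le4e^{-\sqrt m\Lambda}$. Inequality (10) with $s=\sqrt m\Lambda$ gives
$$\mathbb E\|D_A\|\le C(1+\log\Lambda)/\sqrt m=o(\Lambda).$$
Now apply (15). ∎

Put $W_0=I$ and $W_j=\sum^{\ne}\xi_{\omega_1}\cdots\xi_{\omega_j}$. Thus $W_1=H$ and $W_2=H^2-D$.

**Proposition 2.** For each fixed $j\ge1$, we have $\Lambda^{-2-j/2}\Delta W_j\Delta\approx0$. If $\Lambda$ is bounded, then also $HW_j\approx W_{j+1}+DW_{j-1}$.

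*Proof.* We decouple by a random partition (see de la Peña and Giné, 1999). Color the events independently and uniformly with the $c=j+2$ colors $0,\dots,j+1$. A sum over $i$ distinct events equals $c^i$ times the color average of the same sum restricted to $i$ prescribed distinct colors.

The color classes $\Pi^{(s)}$ are independent Poisson processes. Let $H^{(s)}$ and $D^{(s)}$ be the sums of $\xi$ and $\xi^2$ over $\Pi^{(s)}$. The pair $(\sqrt cH^{(s)},cD^{(s)})$ is our model with $m_k/c$ in place of $m_k$. This changes $\Lambda$ by a bounded factor, so the previous estimates apply.

*Step 1: coincidences with a factor $D$.* We have
$$DW_j=\sum{}^{\ne}\,\xi_{\omega_0}^2\xi_{\omega_1}\cdots\xi_{\omega_j}+\sum_{s=1}^j\sum{}^{\ne}\,\xi_{\omega_s}^2\xi_{\omega_1}\cdots\xi_{\omega_j}.$$
After coloring, the $s$-th term of the last sum becomes
$$\Big(\sum_{\Pi^{(s)}}\xi^2H^{(1)}\cdots H^{(s-1)}\xi\Big)H^{(s+1)}\cdots H^{(j)} .$$
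By (16) and independence, its expected norm is $O(\varepsilon\Lambda^{1+j/2})$.

Multiplication by $D$ on the right is handled in the same way. A coincidence again produces at least three factors $\xi$ from one event, so (16) gains a factor $\varepsilon$. Expanding $\Delta=D-\bar D$ on both sides, we get
$$\Delta W_j\Delta=c^j\,\mathbb E_{\rm color}\big[\Delta'H^{(1)}\cdots H^{(j)}\Delta''\big]+o(\Lambda^{2+j/2})$$
in probability, where $\Delta'=cD^{(0)}-\bar D$ and $\Delta''=cD^{(j+1)}-\bar D$.

*Step 2: the decoupled product.* Replace by zero the eigenvalues of $\Delta'$ and $\Delta''$ of modulus less than $\eta\Lambda$. This changes the expected norm of the product by $O(\eta\Lambda^{2+j/2})$.

By (11) and the convexity of $h$, the truncated matrices have expected rank at most $2d\,e^{-c_\eta m\Lambda}$, for some $c_\eta>0$. So they satisfy the rank condition of Lemma 2 whp. On that event, apply Lemma 2 to $H^{(1)}$, conditionally on the other colors. This gives a contribution $o(\Lambda^{2+j/2})$. The complementary event also contributes $o(\Lambda^{2+j/2})$, by independence, (12) and Cauchy–Schwarz. Since $\eta$ is arbitrary, the first claim follows.

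*Step 3: the recurrence.* Let $\Lambda$ be bounded. We have
$$HW_j=W_{j+1}+\sum_{s=1}^j\sum{}^{\ne}\,\xi_{\omega_s}\xi_{\omega_1}\cdots\xi_{\omega_j}.$$
By Step 1, the term $s=1$ is $\approx DW_{j-1}$. For $s\ge2$, coloring and conditioning reduce the problem to showing that
$$\mathbb E\Big\|\sum_{\Pi^{(s)}}\xi H^{(1)}B\xi\Big\|\to0$$
uniformly over deterministic contractions $B$.

Let $y,z$ be unit vectors. The exponential formula for Poisson sums and (4) give, for $t>0$,
$$\log\mathbb E\exp\big(t\operatorname{Re}y^*H^{(1)}z\big)\le t^2e^{t\varepsilon}/n .$$
Take $t$ to be a large constant times $\log n$. Since $\varepsilon\to0$, we get $\mathbb P(|y^*H^{(1)}z|>\eta)\le n^{-10}$ for large $n$.

Hence, for each fixed $\omega$, the compression of $H^{(1)}B$ to the span of $u_\omega$ and $e_\omega$ has norm at most $2\eta$, except with probability $4n^{-10}$. By (16), the events $\omega$ for which this bound holds contribute at most $2\eta\,\mathbb E\|D\|$. Since $\int\|\xi\|^2d\mu=p$, the others contribute at most $p\,(4n^{-10}\,\mathbb E\|H^{(1)}\|_F^2)^{1/2}$, which tends to zero. ∎

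### B.5 A three-term recurrence

The last lemma is a block version of the tridiagonalization used by Alt et al. (2021).

**Lemma 3.** Let $\mathcal H$ and $\mathcal D$ be random Hermitian matrices. Let $Q$ be an isometry with each column in one block, such that $\mathcal DQ=QL_0$ with $\|L_0\|\le C_0$ whp.

Let $V_{-1}=0$ and $V_0=Q$, and let $V_1,V_2,\dots$ have norms bounded in probability. Assume that each column of $V_j$ lies in the block of the corresponding column of $Q$ for even $j$, and in the other block for odd $j$. Assume also that
$$\mathcal HV_j\approx V_{j+1}+\mathcal DV_{j-1}\quad(j\ge0),\qquad Q^*V_j\approx0,\quad\mathcal DV_j\approx\bar DV_j\quad(j\ge1).$$
Fix $|\theta|<\alpha^{-1/4}$ and $\eta>0$. For a large enough constant $j_0$, the matrix $F=\sum_{j=0}^{j_0}\theta^jV_j$ satisfies $Q^*F\approx I$ and, whp,
$$\|F\|\le C,\qquad\|(I-\theta\mathcal H+\theta^2\mathcal D)F-Q\|\le\eta .$$
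The constant $C$ depends only on $C_0$, $\alpha$ and $\theta$.

*Proof.* For $j\ge1$ we have $\bar DV_j=V_jL_j$, where $L_j$ is diagonal with entries in $\{1,\alpha_n\}$ and $L_jL_{j+1}=\alpha_nI$. Since $\mathcal H$ is Hermitian,
$$(V_{i+1}+V_{i-1}L_{i-1})^*V_j\approx V_i^*(V_{j+1}+V_{j-1}L_{j-1}).$$
Induction on $i$ gives $V_i^*V_j\approx0$ for all $j>i$. The case $j=i+1$ then gives $V_{i+1}^*V_{i+1}\approx V_i^*V_iL_i$. Hence $V_j^*V_j\approx L_0\cdots L_{j-1}$. For each $j$ we thus have $\|V_j\|\le C\alpha^{j/4}$ whp, with $C$ independent of $j$. This bounds $F$.

Finally, the recurrence telescopes:
$$(I-\theta\mathcal H+\theta^2\mathcal D)F\approx Q-\theta^{j_0+1}V_{j_0+1}+\theta^{j_0+2}V_{j_0}L_{j_0}.$$
The last two terms are $O\big((|\theta|\alpha^{1/4})^{j_0}\big)$, which is below $\eta$ for large $j_0$. ∎
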